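\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{The Cameron--Martin spaces of log-concave priors\\ in non-parametric Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study log-concave probability measures on a separable Banach space, a class containing the Gaussian and Besov priors, and ask in which directions such a measure can be translated without becoming singular. The answer is classical for Gaussian measures and for product measures.

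Our main result gives the form of the answer for every log-concave measure, with no assumption of independence, symmetry or smoothness. The admissible directions $h$ are exactly those for which a series $\sum_j\min\{|\ell_j(h)|,\ell_j(h)^2/w_j\}$ converges, for suitable continuous linear functionals $\ell_j$ and thresholds $w_j\ge0$. The series determines the total variation distance between the measure and its translates up to universal constants. Conversely, every space of this form which lies in a Gaussian Cameron--Martin space belongs to some log-concave prior. On Hilbert spaces and on the Besov spaces $B^t_p$, $p<\infty$, this is a complete classification of the spaces of non-singular shifts, of Fomin differentiability and of quasi-invariance. In particular, $B^s_{pq}$ occurs exactly when $1\le q\le p\le2$, the Sobolev space $W^{k,p}$ occurs only when $p=2$, and $BV$ never occurs. The proof rests on a new consequence of log-concavity: logarithmic derivatives along directions tending to zero are asymptotically independent of the sample.
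\end{abstract}

\section{Introduction}

Suppose that an unknown element $u$ of a separable Banach space $X$ is to be inferred from indirect data $y=\mathcal G(u)+\xi$. In the Bayesian formulation \cite{Stuart} one chooses a prior $\mu$ on $X$ and obtains the posterior
\begin{equation}\label{eq:post}
\mu^y(du)\propto\exp(-\Phi(u;y))\,\mu(du),
\end{equation}
where $\Phi$ is the negative log-likelihood. An infinite-dimensional space has no Lebesgue measure. Statements that involve the density of $\mu$ in finite dimensions are therefore expressed by comparing $\mu$ with its translates $\mu_h=\mu(\cdot-h)$. This is possible only for special directions $h$, and the subject of this paper is the space which they form.

\subsection{Log-concave priors and the need for admissible shifts}

For a Gaussian prior the admissible directions form the Cameron--Martin space, on which the theory of maximum a posteriori (MAP) estimators in \cite{DLSV,Lambley} is built. The Bayesian counterpart of a general convex penalty is a log-concave prior, the main example being the Besov priors of \cite{LSS}. Helin and Burger \cite{HB} developed weak MAP estimators for such priors under the hypothesis of a dense space of directions of differentiability. Agapiou, Burger, Dashti and Helin \cite{ABDH} treated the sparsity-promoting $B^s_1$-Besov prior. Their first step was to compute its space of quasi-invariance, which is $B_2^{s-d/2}$, and they pointed out that the structure of this space for general measures is unknown \cite[section 3.2]{ABDH}. The corresponding computation is also the starting point for the contraction rates in \cite{ADH} and for the Onsager--Machlup functionals in \cite{AKLS}.

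These computations all rely on independence. For a product measure, Kakutani's theorem \cite{Kakutani} reduces the question to the convergence of a series of one-dimensional Hellinger distances; see also \cite{Shepp,CM}. Much less is known without independence. Krugova \cite{Krugova} proved that a log-concave measure is either Skorohod differentiable along $h$ or singular to all $\mu_{th}$, $t\ne0$. The directions of differentiability of any measure form a Banach space which embeds compactly in $X$ and isometrically in an $L^1$-space \cite[chapter 5]{Bog10}. Arutyunyan and Kosov \cite{AK} showed that the non-singular shifts of a log-concave measure form a convex set and that its equivalent shifts form a linear space. Recently a non-degenerate log-concave measure with no admissible shift at all was constructed in \cite[theorem 4.1]{Clos}. These results leave open which spaces actually occur.

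\subsection{Review of the main results}

Let $\eta_w$ be Huber's function \cite{Huber}, which is quadratic on $[-w,w]$ and has slope $\pm1$ outside. We call
\begin{equation}\label{eq:introS}
\Big\{h\in X:\ \sum_{j=1}^\infty\eta_{w_j}(\ell_j(h))<\infty\Big\},\qquad \ell_j\in X^*,\quad w_j\ge0,
\end{equation}
a \emph{Huber space}. We prove the following.
\begin{enumerate}
\item[a)] For every log-concave measure on $X$, the spaces of non-singular shifts, of Fomin differentiability and of quasi-invariance are Huber spaces (theorem \ref{t:structure}).
\item[b)] Every Huber space contained in a Gaussian Cameron--Martin space is obtained, in all three senses at once, from a symmetric log-concave measure with full support (theorem \ref{t:realization}).
\item[c)] If $X$ is isomorphic to $\ell^p$, $1\le p<\infty$, the containment in b) is also necessary, and the classification is complete (theorem \ref{t:classification}).
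\end{enumerate}
Statement a) says that a series criterion of Kakutani's type holds for all log-concave measures. It is strictly more restrictive than the conditions recalled above. For instance, $W^{1,p}$ with $1<p<2$ is a reflexive space which embeds in $L^1$, but it is not the space of shifts of a log-concave measure (theorem \ref{t:spaces}).

The substitute for independence is theorem \ref{t:equi}. If $v_n\to0$ in $X$ and the derivatives $d_{v_n}\mu$ remain bounded, then their mass becomes distributed in proportion to $\mu$. To prove this we repeatedly replace $\mu$ by its minimum with a translate. This operation preserves log-concavity, and it raises any non-uniformity to an arbitrarily high power, which a log-concave family of measures cannot accommodate. We then obtain the series \eqref{eq:introS} by splitting a martingale into blocks. Passing from an asymptotic inequality to a sum of finite-dimensional pieces is a familiar strategy in Banach space theory; see \cite{KW,GKL}.

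The special case of b) in which the Huber space is $\{0\}$ gives a measure without admissible shifts, and the existence of such a measure is due to \cite{Clos}. The example there is a variant of a branching Markov chain, and our construction is also recursive. Here each step must in addition contribute one prescribed term of \eqref{eq:introS}, with matching upper and lower bounds.

\subsection{Notation}

The space $X$ is real and separable, and measures are Borel measures. A probability measure $\mu$ is \emph{log-concave} if
\[
\mu(\lambda A+(1-\lambda)A')\ge\mu(A)^\lambda\mu(A')^{1-\lambda}
\]
for all compact $A,A'$ and $0<\lambda<1$. For a signed measure $\sigma$ we write $\sigma^+$ for its positive part, $|\sigma|$ for its variation, $\norm\sigma=|\sigma|(X)$ and $\sigma_h=\sigma(\cdot-h)$. The minimum of two measures is $\sigma\wedge\sigma'=\sigma-(\sigma-\sigma')^+$. The symbols $\sim$ and $\perp$ denote equivalence and mutual singularity.

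\subsection{Organization of the paper}

Section \ref{s:shifts} introduces the three spaces of shifts and states the equidistribution theorem. Section \ref{s:huber} concerns Huber spaces and the planar densities from which our priors are built. The main results are in section \ref{s:main}, and section \ref{s:spaces} applies them to the classical function spaces. Section \ref{s:proofs} contains the proofs.

\section{Shifts of log-concave measures on Banach spaces}\label{s:shifts}

In subsection \ref{ss:three} we collect the basic facts about translates. Subsection \ref{ss:equi} contains the new property of log-concave measures on which the classification depends.

\subsection{Three spaces of shifts}\label{ss:three}

For a probability measure $\mu$ and $h\in X$ put
\[
N(h)=\sup_{t>0}\frac{\norm{\mu_{th}-\mu}}t\in[0,\infty].
\]
We use the following facts from \cite[section 3.6]{Bog10}. One has $N(h)<\infty$ if and only if $\mu$ is Skorohod differentiable along $h$, that is, $(\mu-\mu_{th})/t$ converges weakly as $t\to0$ to a finite signed measure $d_h\mu$. This measure depends linearly on $h$ and satisfies
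\begin{equation}\label{eq:ftc}
\norm{d_h\mu}=N(h),\qquad \mu_{th}=\mu-\int_0^t(d_h\mu)_{sh}\,ds .
\end{equation}
The measure $\mu$ is Fomin differentiable along $h$ if and only if in addition $d_h\mu\ll\mu$. The density $\beta_h^\mu$ is then the logarithmic derivative. Directly from the definition,
\begin{equation}\label{eq:lip}
\Big|\int u\,d(d_h\mu)\Big|\le \mathrm{Lip}(u)\norm h_X
\end{equation}
for bounded Lipschitz functions $u$.

\begin{definition}
The \emph{Cameron--Martin space}, the \emph{space of differentiability} and the \emph{space of quasi-invariance} of a log-concave measure $\mu$ are, respectively,
\begin{align*}
C(\mu)&=\{h:\ \mu_{th}\not\perp\mu\text{ for some }t\ne0\},\\
D(\mu)&=\{h:\ \mu\text{ is Fomin differentiable along }h\},\\
Q(\mu)&=\{h:\ \mu_{th}\sim\mu\text{ for all }t\in\R\}.
\end{align*}
\end{definition}

The three spaces coincide for Gaussian measures. They can differ already on $\R$, as the uniform and triangular distributions show. The case $b=0$ of the next lemma is Krugova's theorem \cite{Krugova}.

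\begin{lemma}\label{l:overlap}
Let $\mu$ be log-concave. If $N(h)=\infty$, then $\mu_{th}\perp\mu$ for all $t\neq0$. If $N(h)<\infty$, then for all $b,t\ge0$,
\[
(\mu\wedge e^{bt}\mu_{th})(X)\le\exp\big(-t\,(d_h\mu-b\mu)^+(X)\big).
\]
\end{lemma}

We record some known consequences.

\begin{proposition}\label{p:basic}
For log-concave $\mu$ we have $Q(\mu)\subset D(\mu)\subset C(\mu)=\{N<\infty\}$ and
\begin{equation}\label{eq:tv}
2\big(1-e^{-N(h)/2}\big)\le\norm{\mu_h-\mu}\le N(h).
\end{equation}
The set $\B=\{h:N(h)\le\frac12\}$ is compact in $X$.
\end{proposition}

\subsection{Equidistribution of the logarithmic derivative}\label{ss:equi}

\begin{theorem}\label{t:equi}
Let $\mu$ be log-concave, and let $v_n\to0$ in $X$ with $\sup_nN(v_n)<\infty$. Fix $b\ge0$ and put $m_n=(d_{v_n}\mu-b\mu)^+$. Then for every bounded Lipschitz function $u$,
\[
\int u\,dm_n-m_n(X)\int u\,d\mu\longrightarrow0 .
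\]
\end{theorem}

If $v_n\in D(\mu)$, then $m_n=(\beta^\mu_{v_n}-b)^+\mu$. Applied to $\pm v_n$ and all $b$, the theorem then says that $\beta^\mu_{v_n}(U)$ is asymptotically independent of a sample $U$ from $\mu$. For a product measure and coordinate directions this is clear. Without log-concavity it is false, for example for the average of an infinite-dimensional Gaussian measure and its dilation by $2$.

\begin{corollary}\label{c:closed}
For log-concave $\mu$, the sets $D(\mu)\cap\B$ and $Q(\mu)\cap\B$ are closed in $X$.
\end{corollary}

\section{Huber spaces}\label{s:huber}

In subsection \ref{ss:huberdef} we define the spaces which appear in the classification. In subsection \ref{ss:planar} we realize a single Huber term as a Hellinger distance.

\subsection{Definition and basic properties}\label{ss:huberdef}

For $w\ge0$ and $t\in\R$ let
\begin{equation}\label{eq:eta}
\eta_w(t)=\max_{|u|\le1}\Big(ut-\frac{wu^2}2\Big)=
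\begin{cases}t^2/(2w),&|t|<w,\\ |t|-w/2,&|t|\ge w.\end{cases}
\end{equation}
The maximum is attained at $u=\eta_w'(t)$, where $\eta_0'=\operatorname{sign}$.

\begin{definition}
A \emph{Huber functional} on $X$ is a map $S(h)=\sum_j\eta_{w_j}(\ell_j(h))$ with countably many $\ell_j\in X^*$ and $w_j\geq0$. Its \emph{Huber space} is $E_S=\{S<\infty\}$, and we put
\[
\norm h_S=\inf\{\lambda>0:S(h/\lambda)\le1\}\in[0,\infty].
\]
\end{definition}

The functionals $\ell_j$ may be linearly dependent, and repetitions are allowed.

\begin{lemma}\label{l:eta}
The Huber function has the following properties.
\begin{enumerate}
\item[i)] It is jointly convex and positively homogeneous in $(w,t)$, $1$-Lipschitz in $t$ and $\frac12$-Lipschitz in $w$. Moreover $\eta_w(t)\ge|t|-w/2$ and
\[
\tfrac12\min\{|t|,t^2/w\}\le\eta_w(t)\le\min\{|t|,t^2/w\},
\]
where the minimum is $|t|$ if $w=0$.
\item[ii)] $\eta_w(t)=\int_0^1\big[(t-bw)^++(-t-bw)^+\big]\,db$.
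\item[iii)] $\sqrt{\eta_w}$ is subadditive. In particular $\eta_w(a+t)\le2\eta_w(a)+2\eta_w(t)$.
\item[iv)] $\eta_w(a+t)\le\eta_w(a)+\eta_w'(a)t+4\eta_w(t)$.
\item[v)] If $|u|\le1$ and $\theta=1-|u|$, then
\[
\eta_w(a+t)\ge\Big(ua-\frac{wu^2}2-\theta|a-wu|\Big)+ut+\theta\eta_w(t).
\]
\end{enumerate}
\end{lemma}

It follows that $E_S=\{\norm\cdot_S<\infty\}$ is a linear space and that $\norm\cdot_S$ is a seminorm on it. The first part of the next lemma is an instance of the Brezis--Lieb lemma \cite{BL}.

\begin{lemma}\label{l:huber}
Let $S$ be a Huber functional.
\begin{enumerate}
\item[i)] If $h\in E_S$, $\sup_nS(v_n)<\infty$ and $v_n\to0$ weakly in $X$, then $S(h+v_n)-S(h)-S(v_n)\to0$.
\item[ii)] Suppose that $K=\{S\le1\}$ is compact in $X$, and let $F\subset E_S$ be a linear subspace such that $F\cap K$ is closed in $X$. Then $F$ is a Huber space, and $(F,\norm\cdot_S)$ is a dual Banach space.
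\end{enumerate}
\end{lemma}

\subsection{A family of planar densities}\label{ss:planar}

Let $\omega_1,\omega_2,\omega_3\in\R^2$ be unit vectors with sum zero. For $0<\kappa\le\frac12$ put $p_\kappa(y)=\exp(-(|y|-1)^+/\kappa)$, and for $t\in\R$ and $z\in\R^2$ define
\[
P_\kappa(t,z)=\prod_{i=1}^3p_\kappa(\langle\omega_i,z\rangle+t),\qquad
q_\kappa(t)=\int_{\R^2}P_\kappa(t,z)\,dz,\qquad
r_{\kappa,t}(z)=\frac{P_\kappa(t,z)}{q_\kappa(t)} .
\]
The function $P_\kappa$ is even and log-concave on $\R^3$. For small $t$, the density $r_{\kappa,t}$ is constant on a hexagon and decays on the scale $\kappa$ outside it. Changing $t$ moves three sides inwards and three sides outwards. This changes the total mass only to second order, yet it cannot be undone by translating $z$.

\begin{lemma}\label{l:hex}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[i)] For all $t$ we have $1-Ct^2\le q_\kappa(t)/q_\kappa(0)\le1$. The density $r_{\kappa,t}$ has mean zero, and $\int|z|\,r_{\kappa,t}(z)\,dz\le C(1+|t|)$.
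\item[ii)] If $|t|\le\frac1{20}$ and $|t-\delta|\le\frac1{20}$, then for every $\zeta\in\R^2$,
\[
c\,\eta_\kappa(\delta)\le\int_{\R^2}\Big(\sqrt{r_{\kappa,t}(z)}-\sqrt{r_{\kappa,t-\delta}(z-\zeta)}\Big)^2dz\le C\big(\eta_\kappa(\delta)+|\zeta|\big).
\]
\end{enumerate}
\end{lemma}

\section{Main results}\label{s:main}

We first describe the shifts of a given log-concave measure, and then construct measures with prescribed shifts.

\subsection{Identification of the Cameron--Martin space}

\begin{theorem}\label{t:structure}
Let $\mu$ be a log-concave probability measure on a separable Banach space $X$. There is a Huber functional $S$ such that
\begin{equation}\label{eq:main}
\tfrac16N(h)\le\norm h_S\le112\,N(h)\qquad\text{for all }h\in X .
\end{equation}
In particular $C(\mu)=E_S$. The spaces $D(\mu)$ and $Q(\mu)$ are also Huber spaces, and all three are separable dual Banach spaces in the norm $\norm\cdot_S$.
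\end{theorem}

By \eqref{eq:tv}, the distance $\norm{\mu_h-\mu}$ is therefore comparable to $\min\{1,\norm h_S\}$, with constants independent of $X$, $\mu$ and $h$.

\subsection{Priors with prescribed shifts}

\begin{theorem}\label{t:realization}
Let $X$ be an infinite-dimensional separable Banach space. Let $E$ be a Huber space contained in the Cameron--Martin space of a centred Gaussian measure on $X$. Then there is a symmetric log-concave probability measure $\mu$ with support $X$ such that
\[
\mu_h\sim\mu\quad\text{for }h\in E,\qquad \mu_h\perp\mu\quad\text{for }h\notin E .
\]
\end{theorem}

The two theorems combine into a classification. It applies in particular to infinite-dimensional separable Hilbert spaces and to the spaces $B^t_p(\T^d)=B^t_{pp}(\T^d)$, $1\le p<\infty$, on which the Besov priors live.

\begin{theorem}\label{t:classification}
Let $X$ be isomorphic to $\ell^p$, $1\le p<\infty$. For a subset $E\subset X$ the following are equivalent.
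\begin{enumerate}
\item[i)] $E$ equals one of $Q(\mu)$, $D(\mu)$, $C(\mu)$ for some log-concave probability measure $\mu$ on $X$.
\item[ii)] $E=Q(\mu)=D(\mu)=C(\mu)$ for some symmetric log-concave probability measure $\mu$ with support $X$.
\item[iii)] $E$ is a Huber space contained in the Cameron--Martin space of a centred Gaussian measure on $X$.
\end{enumerate}
\end{theorem}

For a Hilbert space $X$, the containment in iii) means that $E$ lies in the range of a Hilbert--Schmidt operator.

\begin{remark}
The spaces $C(\mu)$ and $Q(\mu)$ depend only on the null sets of $\mu$. If $\Phi$ is finite, they are thus the same for the posterior \eqref{eq:post} as for the prior, even when $\mathcal G$ is non-linear and the posterior is not log-concave. The identification of weak MAP estimators in \cite{HB,ABDH} takes place on a subspace of $Q(\mu)$, and it also requires continuity of $d\mu_h/d\mu$, which we do not study. Nor do we determine the exact size condition that should replace the Gaussian one on an arbitrary Banach space.
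\end{remark}

\section{Connections to Besov, Sobolev and $BV$ spaces}\label{s:spaces}

Let $\{\psi_{jk}\}$ be a sufficiently regular periodic wavelet basis, with about $2^{jd}$ wavelets at level $j$, and let $h_{j\cdot}$ be the vector of coefficients of $h$ at that level. We use the norm
\[
\norm h_{B^s_{pq}}=\Big\|\big(2^{j(s+d/2-d/p)}\norm{h_{j\cdot}}_{\ell^p}\big)_j\Big\|_{\ell^q}.
\]
Fix $s\in\R$ and $t<s-d$, and take $X=B^t_1(\T^d)$, the space which carries the $B^s_1$-Besov prior in \cite{ABDH}. We say that $E\subset X$ \emph{occurs} if it satisfies the equivalent conditions of theorem \ref{t:classification}.

\begin{theorem}\label{t:spaces}
Let $1\le p,q\le\infty$.
\begin{enumerate}
\item[i)] $B^s_{pq}(\T^d)$ occurs if and only if $q\le p\le2$.
\item[ii)] If $s$ is a non-negative integer, $W^{s,p}(\T^d)$ occurs if and only if $p=2$.
\item[iii)] If $s=1$, the space $BV(\T^d)$ does not occur.
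\end{enumerate}
\end{theorem}

The space $B^1_1$ is commonly used as a substitute for $BV$ in edge-preserving Bayesian inversion. Theorem \ref{t:spaces} gives a structural difference between the two. There is a log-concave prior whose admissible perturbations are exactly the elements of $B^1_1$, and there is none for $BV$ or $W^{1,1}$, however negative $t$ is chosen.

\section{Proofs}\label{s:proofs}

\subsection{Proofs of results in section \ref{s:shifts}}\label{ss:p2}

We begin with a reduction. After a translation, $0\in\operatorname{supp}\mu$. Let $X_0$ be the closed linear span of the support. If $h\notin X_0$, then $\mu_{th}\perp\mu$ for all $t\neq0$ and $N(h)=\infty$. We may therefore assume $X=X_0\neq\{0\}$.

Choose linearly independent $x_1,x_2,\ldots\in X^*$ which separate points, and put $\pi_n=(x_1,\dots,x_n)$. If $X$ is finite-dimensional, the list is finite and we keep $\pi_n$ constant from $n=\dim X$ on. The maps $\pi_n$ generate the Borel $\sigma$-algebra, and
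\begin{equation}\label{eq:cyl}
\pi_n^{-1}(\pi_nA)\downarrow A\qquad\text{for every compact }A\subset X .
\end{equation}
The image $\mu^n=\pi_n\mu$ is not carried by a hyperplane, so it has a log-concave density \cite{Borell}. Such a density is bounded and has bounded variation \cite[section 4.3]{Bog10}.

Call a family $(\nu^t)_{t\ge0}$ of finite non-negative measures \emph{log-concave} if each $\pi_n\nu^t$ has a bounded density and
\begin{equation}\label{eq:family}
\nu^{\lambda s+(1-\lambda)t}(\lambda A+(1-\lambda)A')\ge\nu^s(A)^\lambda\,\nu^t(A')^{1-\lambda}
\end{equation}
for all compact $A,A'$, all $s,t\ge0$ and $0<\lambda<1$. The constant family $\mu$ is an example.

\begin{lemma}\label{l:min}
If $(\nu^t)$ is a log-concave family, $v\in X$ and $b\ge0$, then $\big(\nu^t\wedge e^{bt}(\nu^t)_{tv}\big)_{t\geq0}$ is a log-concave family.
\end{lemma}

\begin{proof}
The family $\tilde\nu^t=e^{bt}(\nu^t)_{tv}$ is clearly log-concave. Fix $n$. Let $f^t(y)$ be the lower limit, as $r\to0$, of the $\pi_n\nu^t$-measure of the closed ball of radius $r$ about $y$ divided by its volume. This is a density of $\pi_n\nu^t$. Applying \eqref{eq:family} to compact subsets of the preimages of two balls of equal radius, we get
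\[
f^{\lambda s+(1-\lambda)t}(\lambda y+(1-\lambda)y')\ge f^s(y)^\lambda f^t(y')^{1-\lambda}.
\]
The same inequality holds for the corresponding densities $\tilde f^t$ of $\pi_n\tilde\nu^t$, and hence for $\min\{f^t,\tilde f^t\}$. By the Pr\'ekopa--Leindler inequality, the measures $\pi_n\nu^t\wedge\pi_n\tilde\nu^t$ satisfy \eqref{eq:family}.

It remains to check that $(\pi_n\nu\wedge\pi_n\tilde\nu)(\pi_nA)\to(\nu\wedge\tilde\nu)(A)$ for finite measures $\nu,\tilde\nu$ and compact $A$. Let $g,\tilde g$ be their densities with respect to $\tau=\nu+\tilde\nu$. The measure
\[
\min\{\E_\tau[g\,|\,\pi_n],\E_\tau[\tilde g\,|\,\pi_n]\}\,\tau
\]
has image $\pi_n\nu\wedge\pi_n\tilde\nu$ under $\pi_n$. By martingale convergence it tends to $\nu\wedge\tilde\nu$ in variation. The claim follows from \eqref{eq:cyl}.
\end{proof}

\begin{proof}[Proof of lemma \ref{l:overlap}]
By lemma \ref{l:min}, the function $a(t)=(\mu\wedge e^{bt}\mu_{th})(X)$ is log-concave on $[0,\infty)$, with $a(0)=1$. Hence, for $0<s\le t$,
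\[
-\frac{\log a(t)}t\ge-\frac{\log a(s)}s\ge\frac{1-a(s)}s=\Big(\frac{\mu-e^{bs}\mu_{sh}}s\Big)^+(X).
\]
If $b=0$ and $a(t)>0$ for some $t>0$, this shows that $N(h)<\infty$. Since $\mu_{th}\perp\mu$ is equivalent to $\mu_{-th}\perp\mu$, the first assertion follows. If $N(h)<\infty$, the measure in parentheses converges weakly to $d_h\mu-b\mu$ as $s\to0$. The mass of the positive part is weakly lower semicontinuous, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:basic}]
Since $d_h\mu(X)=0$, we have $(d_h\mu)^+(X)=N(h)/2$. Thus \eqref{eq:tv} and $C(\mu)=\{N<\infty\}$ follow from lemma \ref{l:overlap} with $b=0$.

Let $h\in Q(\mu)$. Then $N(h)<\infty$, and $(\mu\wedge e^b\mu_h)(X)\to1$ as $b\to\infty$. By lemma \ref{l:overlap}, $(d_h\mu-b\mu)^+(X)\to0$, so $(d_h\mu)^+\ll\mu$. The same holds for $-h$, and hence $h\in D(\mu)$.

The function $N$ is a supremum of continuous functions, so $\B$ is closed. If $h\in\B$ and $\mu(K)>\frac34$, then $\mu(K-h)\ge\mu(K)-\frac14>\frac12$, and $K-h$ meets $K$. Therefore
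\begin{equation}\label{eq:KK}
\B\subset K-K\qquad\text{whenever }\mu(K)>\tfrac34 .
\end{equation}
Taking $K$ compact completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:equi}]
It suffices to prove convergence along an arbitrary free ultrafilter $\mathcal U$ on $\mathbb N$. Write
\[
\mu\wedge e^{bt}\mu_{tv_n}=g_{n,t}\,\mu,\qquad 0\le g_{n,t}\le1,
\]
and let $G_t$ be the weak* limit of $g_{n,t}$ in $L^\infty(\mu)$ along $\mathcal U$. Note that $G_0=1$.

\emph{Step 1: the derivative of $G_t$ at zero.}
By \eqref{eq:ftc},
\[
\mu-e^{bt}\mu_{tv_n}=\int_0^te^{bs}(d_{v_n}\mu-b\mu)_{sv_n}\,ds .
\]
Taking positive parts gives
\begin{equation}\label{eq:layer}
(1-g_{n,t})\,\mu\le\int_0^te^{bs}(m_n)_{sv_n}\,ds .
\end{equation}
The numbers $c_n=m_n(X)\le N(v_n)$ are bounded. The right-hand side of \eqref{eq:layer} has mass at most $c_nte^{bt}$. By lemma \ref{l:overlap}, the left-hand side has mass at least $1-e^{-c_nt}$. For $t\le1$ the two sides therefore differ by $O(t^2)$ in variation, uniformly in $n$.

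For bounded Lipschitz $u$ put $\Lambda(u)=\lim_{\mathcal U}\int u\,dm_n$. Since $v_n\to0$, we obtain
\[
\Big|\Lambda(u)-\int u\,\frac{1-G_t}t\,d\mu\Big|\le Kt\norm u_\infty,\qquad0<t\le1,
\]
with $K$ independent of $u$ and $t$. Lipschitz functions with $|u|\le1$ suffice to compute the norm of $L^1(\mu)$ by duality. Hence $(1-G_t)/t$ is Cauchy in $L^1(\mu)$ as $t\to0$, and its limit $\varphi\ge0$ satisfies $\Lambda(u)=\int u\varphi\,d\mu$. We must show that $\varphi$ is constant.

\emph{Step 2: the powers of $G_t$.}
We claim that $(G_t^k\mu)_{t\ge0}$ is a log-concave family for every integer $k\ge0$. First, for fixed $t$ and $0\le g\in L^1(\mu)$,
\begin{equation}\label{eq:commute}
\big\|(g\mu)\wedge e^{bt}(g\mu)_{tv_n}-g\,g_{n,t}\,\mu\big\|\to0 .
\end{equation}
Indeed, if $g$ is bounded and Lipschitz, then $\norm{(g\mu)_{tv_n}-g\,\mu_{tv_n}}\le t\,\mathrm{Lip}(g)\norm{v_n}_X$, while $(g\mu)\wedge e^{bt}(g\,\mu_{tv_n})=g\,g_{n,t}\,\mu$. Both measures in \eqref{eq:commute} depend Lipschitz continuously on $g\in L^1(\mu)$, uniformly in $n$, so the general case follows by approximation.

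The claim is true for $k=0$. Suppose it is true for $k$, and apply lemma \ref{l:min} to $\nu^t=G_t^k\mu$ and $v=v_n$. By \eqref{eq:commute}, the resulting measures converge along $\mathcal U$, on every Borel set, to $G_t^{k+1}\mu$. Inequality \eqref{eq:family} passes to the limit. The marginals have bounded densities because $G_t^{k+1}\le1$. This proves the claim.

\emph{Step 3: conclusion.}
Fix $t>0$ and non-empty compact sets $A,A'$, and put $A_k=\frac1kA+(1-\frac1k)A'$ for $k\geq 2$. Apply \eqref{eq:family} to the family $(G^k_t\mu)$ at the times $t$ and $0$, with $\lambda=1/k$. Together with H\"older's inequality this gives
\[
\int_{A_k}G_{t/k}^k\,d\mu\ge\Big(\int_AG_t^k\,d\mu\Big)^{1/k}\mu(A')^{1-1/k}\ge\mu(A')\int_AG_t\,d\mu .
\]
By step 1, $k(1-G_{t/k})\to t\varphi$ in $L^1(\mu)$. Thus $G^k_{t/k}\to e^{-t\varphi}$ in measure and, being bounded, in $L^1(\mu)$. Also $\limsup_k1_{A_k}\le1_{A'}$. Letting $k\to\infty$ and then $\mu(A)\to1$, we get
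\[
\int_{A'}e^{-t\varphi}\,d\mu\ge\mu(A')\int G_t\,d\mu .
\]
Since $A'$ is arbitrary, $e^{-t\varphi}\ge\int G_t\,d\mu=1-t\int\varphi\,d\mu+o(t)$ almost everywhere. Letting $t\to0$ along a sequence gives $\varphi\le\int\varphi\,d\mu$ almost everywhere. Hence $\varphi$ is constant, and $\Lambda(u)=\Lambda(1)\int u\,d\mu$.
\end{proof}

\begin{proof}[Proof of corollary \ref{c:closed}]
Let $h_n\in\B$ converge to $h$ in $X$, and put $v_n=h_n-h$. Then $h\in\B$ and $N(v_n)\le1$.

Suppose that $h_n\in D(\mu)$, and let $\sigma$ be the $\mu$-singular part of $d_h\mu$. The singular part of $d_{v_n}\mu$ is $-\sigma$, so $|\sigma|\le|d_{v_n}\mu|$. Theorem \ref{t:equi} with $b=0$, applied to $v_n$ and $-v_n$, gives $\int u\,d|\sigma|\le\int u\,d\mu$ for all bounded Lipschitz $u\ge0$. Thus $|\sigma|\le\mu$, so $\sigma=0$ and $h\in D(\mu)$.

Suppose that $h_n\in Q(\mu)$. Use the notation of the preceding proof with $b=0$ and $0<t\le1$. Since $c_n\le\frac12$, inequality \eqref{eq:layer} and theorem \ref{t:equi} give $G_t\ge\frac12$. Now $\mu_{tv_n}=(\mu_{th_n})_{-th}\sim\mu_{-th}$. So $\mu_{-th}(A)=0$ implies $\int_Ag_{n,t}\,d\mu=0$ for all $n$, hence $\int_AG_t\,d\mu=0$, hence $\mu(A)=0$. Therefore $\mu\ll\mu_{-th}$, that is, $\mu_{th}\ll\mu$. The same argument for $-h$ gives $\mu\ll\mu_{th}$. By iteration, $h\in Q(\mu)$.
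\end{proof}

\subsection{Proofs of results in section \ref{s:huber}}

\begin{proof}[Proof of lemma \ref{l:eta}]
Parts i) and ii) follow directly from \eqref{eq:eta}. For iii), the function $\sqrt{\eta_w}$ is even and increasing on $[0,\infty)$, and $\sqrt{\eta_w(t)}/t$ is non-increasing for $t>0$. For iv), $\eta_w'$ is bounded by $1$ and, if $w>0$, is $1/w$-Lipschitz. The remainder in the first order expansion is therefore at most $\min\{2|t|,t^2/(2w)\}\le4\eta_w(t)$.

For v), let $u'=\eta_w'(t)$. Since $|u+\theta u'|\le1$, formula \eqref{eq:eta} gives
\[
\eta_w(a+t)\ge ua-\frac{wu^2}2+\theta u'(a-wu)+ut+\theta u't-\frac{w\theta^2u'^2}2 .
\]
Now use $|u'|\le1$ and $\theta^2\le\theta$.
\end{proof}

\begin{proof}[Proof of lemma \ref{l:huber}]
i) Write $S=S'+S''$, where $S'$ consists of finitely many terms and $S''(h)\le\eps^2$. Then $S'(h+v_n)\to S'(h)$ and $S'(v_n)\to0$. By lemma \ref{l:eta} iii) and Minkowski's inequality,
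\[
\big|\sqrt{S''(h+v_n)}-\sqrt{S''(v_n)}\big|\le\eps .
\]
Since $S''(v_n)\le\sup_nS(v_n)$ and $\eps$ is arbitrary, the claim follows.

ii) The Dixmier--Ng theorem \cite{Ng} states that a normed space whose closed unit ball is compact in some Hausdorff locally convex topology is the dual of the space $Y$ of linear functionals whose restrictions to that ball are continuous. This applies to $F$ and to $E_S$. For $E_S$, the space $Y$ is separable, being a space of continuous functions on the compact metric space $K$. The restrictions of elements of $X^*$ are dense in $Y$, because they separate the points of $Y^*=E_S$.

On $K$ the weak* topology agrees with that of $X$. By the Krein--\v Smulian theorem $F$ is weak* closed, so it is the common kernel of countably many elements of $Y$. List these as $y_1,y_2,\dots$, each repeated infinitely often, and choose $f_i\in X^*$ with $\sup_K|f_i-y_i|\le2^{-i}$. Then $\sum_i|f_i(h)|$ is finite for $h\in F$ and infinite for $h\in E_S\setminus F$. Thus $F$ is the Huber space of $S+\sum_i\eta_0(f_i(\cdot))$.
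\end{proof}

\begin{proof}[Proof of lemma \ref{l:hex}]
We drop the index $\kappa$ from $p,P,q,r$ and write $y_i=\langle\omega_i,z\rangle+t$. Then $y_1+y_2+y_3=3t$, and any two of the $y_i$ are coordinates on the plane, with $dz=\frac2{\sqrt3}\,dy_1dy_2$. We have $p\le1$, $\norm p_1\le3$ and $\norm{p'}_1=2$.

i) We have $q(t)=\frac2{\sqrt3}(p*p*p)(3t)$. Hence $q$ is even and log-concave, and $q$ and $|q''|$ are bounded by an absolute constant. Moreover $q(t)\ge\pi(1-|t|)^2$ for $|t|\le1$, since $P(t,z)=1$ for $|z|\le1-|t|$. This proves the bounds on $q(t)/q(0)$.

The density $r_t$ is invariant under rotation by $2\pi/3$, so its mean is zero. Integration over the unit disc gives $q(t)\ge e^{-3|t|/\kappa}$. Since $\max_i|\langle\omega_i,z\rangle|\ge|z|/2$, we obtain
\[
r_t(z)\le\exp\big(-(|z|/2-4|t|-1)/\kappa\big)\le e^{-|z|/4}\qquad\text{for }|z|\ge16|t|+4 .
\]
The moment bound follows.

ii) Put $a_i=\langle\omega_i,\zeta\rangle+\delta$ and
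\[
f(z)=P(t,z)=\prod_ip(y_i),\qquad g(z)=P(t-\delta,z-\zeta)=\prod_ip(y_i-a_i).
\]
Their integrals $q(t)$ and $q(t-\delta)$ lie between two positive absolute constants.

For the upper bound, $\norm{p'}_1=2$ and $\norm{(\sqrt p)'}_2^2=1/(2\kappa)$ give
\[
\int_\R\big(\sqrt{p(y)}-\sqrt{p(y-a)}\big)^2dy\le\min\{2|a|,a^2/(2\kappa)\}\le4\eta_\kappa(a).
\]
Change the three factors one at a time. In each term, integrate one of the two other factors and bound the remaining one by $1$. This gives
\[
\norm{\sqrt f-\sqrt g}_2^2\le C\sum_i\eta_\kappa(a_i)\le3C\big(\eta_\kappa(\delta)+|\zeta|\big).
\]
Normalizing the two vectors in $L^2$ multiplies their distance by at most $2/\sqrt{q(t)}$.

For the lower bound, we may assume $q(t)\le q(t-\delta)$ by exchanging the two densities. The integral in question is then at least
\[
q(t)^{-1}\int\big((\sqrt f-\sqrt g)^+\big)^2dz .
\]
By changing the signs of $t,\delta,\zeta,z$ we may also assume $\delta\le0$. The mean of the $a_i$ is $\delta$, so one of them, say $a_1$, is at most $-|\delta|$. Consider the region
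\[
R=\{1-|\delta|/2\le y_1\le1+\kappa,\ |y_2|\le1,\ |y_3|\le1\}.
\]
For each such $y_1$, the allowed values of $y_2$ form an interval of length $2-|3t-y_1|\ge\frac13$. Thus $R$ has area at least $(\kappa+|\delta|)/6$. On $R$ we have $f=p(y_1)\ge e^{-1}$ and $g\le p(y_1+|\delta|)\le fe^{-|\delta|/(2\kappa)}$. The integral is therefore at least
\[
c\,(\kappa+|\delta|)\min\{1,\delta^2/\kappa^2\}\ge c\,\eta_\kappa(\delta).\qedhere
\]
\end{proof}

\subsection{Proofs of results in section \ref{s:main}}

For theorem \ref{t:structure} we keep the reduction and the notation of subsection \ref{ss:p2}. This is legitimate, because a Huber functional on $X_0$ extends to one on $X$ which is infinite off $X_0$. To see this, extend the $\ell_j$ by the Hahn--Banach theorem and add $\sum_i|f_i|$, where the $f_i\in X^*$ have common kernel $X_0$ and each is repeated infinitely often.

For $h\in C(\mu)$ define
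\[
J(h)=\int\eta_{d\mu/d\tau}\Big(\frac{d(d_h\mu)}{d\tau}\Big)\,d\tau,
\]
where $\tau$ is any finite measure dominating $\mu$ and $d_h\mu$. By homogeneity the choice of $\tau$ is irrelevant. Lemma \ref{l:eta} i) and Jensen's inequality give
\begin{equation}\label{eq:JN}
\eta_1(N(h))\le J(h)\le N(h).
\end{equation}
The next lemma is the form in which we use theorem \ref{t:equi}.

\begin{lemma}\label{l:kadec}
For every $p\in\B$ and $\eps>0$ there is $r>0$ such that
\[
J(p')\ge J(p)+\tfrac12J(p'-p)-\eps\qquad\text{for all }p'\in\B\text{ with }\norm{p'-p}_X<r .
\]
Consequently $(C(\mu),N)$ is separable.
\end{lemma}

\begin{proof}
Let $p+v_n\in\B$ with $v_n\to0$ in $X$, so that $J(v_n)\le N(v_n)\le1$. It suffices to prove the inequality for $p'=p+v_n$ and large $n$.

Let $w$ and $a$ be the densities of $\mu$ and $d_p\mu$ with respect to $\tau=\mu+|d_p\mu|$. For a Borel function $u:X\to[-1,1]$ put $\theta=1-|u|$ and
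\[
T(u)=\int\Big(ua-\frac{wu^2}2-\theta|a-wu|\Big)\,d\tau .
\]
For $u=\eta'_w(a)$ we have $\theta(a-wu)=0$ and $|u|w\le|a|$. For this choice, therefore, $T(u)=J(p)$ and $\int\theta\,d\mu\ge1-N(p)\ge\frac12$. Both quantities are continuous in $u\in L^1(\tau)$. So we can fix a Lipschitz function $u:X\to[-1,1]$ with
\[
T(u)\ge J(p)-\eps/3,\qquad\int\theta\,d\mu\ge\tfrac12-\eps/3 .
\]
Integrating lemma \ref{l:eta} v) against $\tau+|d_{v_n}\mu|$ and using lemma \ref{l:eta} ii), we obtain
\[
J(p+v_n)\ge T(u)+\int u\,d(d_{v_n}\mu)+\int_0^1\!\!\int\theta\,d\big[(d_{v_n}\mu-b\mu)^++(d_{-v_n}\mu-b\mu)^+\big]\,db .
\]
The second term tends to zero by \eqref{eq:lip}. By theorem \ref{t:equi} and dominated convergence in $b$, the third term equals $J(v_n)\int\theta\,d\mu+o(1)$. This proves the inequality.

Now take a countable dense subset of the graph $\{(h,J(h)):h\in\B\}\subset X\times\R$. If $h_n\to h$ in $X$ and $J(h_n)\to J(h)$, with $h_n,h\in\B$, the inequality gives $J(h_n-h)\to0$. Then $N(h_n-h)\to0$ by \eqref{eq:JN}. This proves separability.
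\end{proof}

\begin{proof}[Proof of theorem \ref{t:structure}]
\emph{Step 1: a martingale for every $h\in X$.}
By separability there is a probability measure $\nu$ with $\mu\ll\nu$ and $d_h\mu\ll\nu$ for all $h\in C(\mu)$. Denote the densities by $\rho$ and $f_h$, and write $\norm\cdot_1$ for the norm of $L^1(\nu)$.

Each $\mu^n$ has a density of bounded variation, so $d_y\mu^n$ exists for every vector $y$ and is linear in $y$. Choose a dense sequence $c_1,c_2,\ldots\in\R$ such that no coordinate hyperplane at height $c_k$ is charged by any $|d_y\mu^n|$. Only countably many heights have to be avoided, since it is enough to consider basis vectors $y$.

Let $\Pi_m$ be the finite partition of $X$ generated by the sets $\{x_i\le c_k\}$ with $i,k\le m$, and let $\Pi_0=\{X\}$. A cell $A\in\Pi_m$ has the form $\pi_m^{-1}(A')$ for a box $A'$. Put
\[
a_A(h)=(d_{\pi_mh}\mu^m)(A'),\qquad a_X=0 .
\]
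Then $a_A\in X^*$. These functionals are additive under refinement, because differentiation commutes with taking marginals. If $\mu(A)=0$, then $a_A=0$, since the derivative vanishes on the interior of $A'$ and does not charge its boundary. Hence, for every $h\in X$,
\[
M_m(h)=\sum_{A\in\Pi_m,\ \nu(A)>0}\frac{a_A(h)}{\nu(A)}\,1_A
\]
is a martingale under $\nu$. For $h\in C(\mu)$ it equals $\E_\nu[f_h\,|\,\Pi_m]$.

Since $\norm{\mu_{th}-\mu}=\sup_n\norm{(\mu^n)_{t\pi_nh}-\mu^n}$, and since the boxes generate the Borel sets in each dimension,
\begin{equation}\label{eq:Nsup}
N(h)=\sup_n\norm{d_{\pi_nh}\mu^n}=\lim_{m\to\infty}\norm{M_m(h)}_1\qquad\text{for all }h\in X .
\end{equation}
For $f,w\in L^1(\nu)$ with $w\ge0$, write $J(f\,|\,w)=\int\eta_w(f)\,d\nu$, so that $J(h)=J(f_h\,|\,\rho)$. By joint convexity, $J(f\,|\,w)$ does not increase when the same conditional expectation is applied to $f$ and $w$.

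\emph{Step 2: the choice of blocks.}
Let $\eps_j=2^{-j}$, $m_0=0$ and $F_0=\{0\}$. We choose inductively integers $m_1<m_2<\cdots$, finite sets $F_j\subset\B$ and radii $r_j(p)>0$. Write $\E_j=\E_\nu[\,\cdot\,|\,\Pi_{m_j}]$ and $\rho_j=\E_j\rho$.

Given $F_{j-1}$, use martingale convergence to choose $m_j>m_{j-1}$ with
\begin{equation}\label{eq:choice1}
\norm{\rho_j-\rho}_1\le\eps_j,\qquad\norm{\E_jf_p-f_p}_1\le\eps_j\quad\text{for }p\in F_{j-1}.
\end{equation}
Next, for each $p\in\B$ choose $r_j(p)>0$ such that every $p'\in\B$ with $\norm{p'-p}_X<2r_j(p)$ satisfies
\begin{equation}\label{eq:choice2}
\norm{\E_jf_{p'-p}}_1\le\eps_j,\qquad J(p')\ge J(p)+\tfrac12J(p'-p)-\eps_j .
\end{equation}
This is possible by the continuity of $M_{m_j}$ on $X$ and by lemma \ref{l:kadec}. For $j\ge2$ we also require $r_j(p)\le\min_{F_{j-1}}r_{j-1}$. Since $\B$ is compact, it is covered by finitely many of the open balls with centre $p$ and radius $r_j(p)$. Let $F_j$ be the set of their centres.

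For $h\in X$ define
\[
\Delta_j(h)=M_{m_{j+1}}(h)-M_{m_j}(h),\qquad S(h)=\sum_{j\ge0}J(\Delta_j(h)\,|\,\rho_j).
\]
By homogeneity, the $j$th term equals $\sum_{A\in\Pi_{m_{j+1}}}\eta_{w_A}(\ell_A(h))$, where $w_A=\int_A\rho_j\,d\nu$ and $\ell_A(h)=\int_A\Delta_j(h)\,d\nu$. Thus $S$ is a Huber functional. We shall also use that
\begin{equation}\label{eq:rho}
\norm{\rho_{j+1}-\rho_j}_1=\norm{\E_{j+1}(\rho-\rho_j)}_1\le\eps_j\qquad\text{for }j\ge1 .
\end{equation}

\emph{Step 3: the lower bound in \eqref{eq:main}.}
Let $h\in X$ and $I_j=J(M_{m_j}(h)\,|\,\rho_j)$, so that $I_0=0$. Apply lemma \ref{l:eta} iv) with $w=\rho_j$, $a=M_{m_j}(h)$ and $t=\Delta_j(h)$. The linear term has integral zero by the martingale property. Replacing $\rho_j$ by $\rho_{j+1}$ on the left, we get
\[
I_{j+1}\le I_j+4J(\Delta_j(h)\,|\,\rho_j)+\tfrac12\norm{\rho_{j+1}-\rho_j}_1 .
\]
By \eqref{eq:rho} and $\norm{\rho_1-\rho_0}_1\le2$, it follows that $I_j\le4S(h)+\frac32$. Since $\norm{M_{m_j}(h)}_1\le I_j+\frac12$, formula \eqref{eq:Nsup} gives $N(h)\le4S(h)+2$. By scaling, $N\le6\norm\cdot_S$ on $X$.

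\emph{Step 4: the upper bound in \eqref{eq:main}.}
Let $h\in\B$. Put $p_0=0$, and for $j\ge1$ choose $p_j\in F_j$ with $\norm{h-p_j}_X<r_j(p_j)$. Let $v_j=p_j-p_{j-1}$. For $j\ge1$ we have $\norm{v_{j+1}}_X<2r_j(p_j)$, so \eqref{eq:choice2} gives
\[
\tfrac12J(v_{j+1})\le J(p_{j+1})-J(p_j)+\eps_j .
\]
Since $0\le J\le\frac12$ on $\B$, summation yields
\begin{equation}\label{eq:sumv}
J(v_1)\le\tfrac12,\qquad\sum_{j\ge2}J(v_j)\le3 .
\end{equation}
Fix $j\ge1$ and decompose $h=p_{j-1}+(v_j+v_{j+1})+(h-p_{j+1})$. By \eqref{eq:choice1} and \eqref{eq:choice2}, respectively,
\[
\norm{\Delta_j(p_{j-1})}_1\le\eps_j,\qquad\norm{\Delta_j(h-p_{j+1})}_1\le2\eps_{j+1}=\eps_j .
\]
Put $g=f_{v_j+v_{j+1}}$. Lemma \ref{l:eta} i) and iii), together with \eqref{eq:rho}, now give
\begin{align*}
J(\Delta_j(h)\,|\,\rho_j)&\le2\eps_j+2J(\E_{j+1}g\,|\,\rho_j)+2J(\E_jg\,|\,\rho_j)\\
&\le3\eps_j+2J(\E_{j+1}g\,|\,\rho_{j+1})+2J(\E_jg\,|\,\rho_j)\\
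&\le3\eps_j+4J(v_j+v_{j+1})\\
&\le3\eps_j+8J(v_j)+8J(v_{j+1}).
\end{align*}
The term with $j=0$ is at most $\norm{M_{m_1}(h)}_1\le\frac12$. By \eqref{eq:sumv}, $S(h)\le\frac12+3+28+24<56$. Convexity gives $\norm h_S\le56$ on $\B$, which is the upper bound in \eqref{eq:main}.

\emph{Step 5: the three spaces.}
By \eqref{eq:main}, $C(\mu)=E_S$. The set $\{S\le1\}$ is closed and contained in $12\,\B$, hence compact. By corollary \ref{c:closed}, lemma \ref{l:huber} ii) applies to $Q(\mu)$, $D(\mu)$ and $C(\mu)$. They are separable by lemma \ref{l:kadec}.
\end{proof}

For theorem \ref{t:realization} we use the extension of Kakutani's theorem due to Kabanov, Liptser and Shiryaev \cite[chapter VII, \S6, theorem 4]{Shiryaev}. Let $P$ and $P'$ be laws of a sequence of random vectors, equivalent on each finite initial segment. Let $H_n^2$ be the squared Hellinger distance between the conditional laws, under $P$ and $P'$, of the $n$th vector given the previous ones. Then $P'\ll P$ if $\sum_nH_n^2<\infty$ holds $P'$-almost surely, and $P'\perp P$ if $\sum_nH_n^2=\infty$ holds $P'$-almost surely.

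\begin{proof}[Proof of theorem \ref{t:realization}]
Write $E=E_S$ with $S=\sum_{j\ge1}\eta_{w_j}(\ell_j(\cdot))$. Replacing $w_j$ by $w_j+2^{-j}$ changes $S$ by at most $\frac12$, so we may assume $w_j>0$.

Let $\gamma$ be a centred Gaussian measure with Cameron--Martin space $H\supset E$. After convolving with another Gaussian measure, which only enlarges $H$, we may assume that $\gamma$ has support $X$. By the Gram--Schmidt procedure there are $x_1,x_2,\ldots\in X^*$ which are orthonormal in $L^2(\gamma)$, separate points, and have every $\ell_j$ in their linear span. Put $e_n=\int x_n(u)\,u\,\gamma(du)$.

We use the following standard facts \cite[chapter 3]{Bog98}. The $e_n$ form an orthonormal basis of $H$, and $x_n(h)=\langle h,e_n\rangle_H$ for $h\in H$. Their span is dense in $X$, and $\norm{e_n}_X\to0$. For independent standard normal $g_n$, every subseries of $\sum g_ne_n$ converges in $X$ almost surely and in mean.

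\emph{Step 1: an auxiliary measure.}
Choose integers $k_j\ge\max\{2w_j,\ j\norm{\ell_j},\ 2^j\norm{\ell_j}^2\}$, and put
\[
\kappa_j=w_j/k_j,\qquad L_j=2^jk_j .
\]
We define successive intervals of integers $I_1<I_2<\cdots$, where $I_j$ consists of $k_j$ consecutive pairs, and random variables $U_1,U_2,\dots$, by two rules.
\begin{itemize}
\item If $n$ lies in no $I_j$, then $U_n$ is standard normal and independent of its predecessors.
\item The interval $I_j$ lies beyond all the finitely many $n$ with $\ell_j(e_n)\ne0$. Put $T_j=\sum_n\ell_j(e_n)U_n$. Given the variables preceding $I_j$, the $k_j$ pairs $L_j^{-1}(U_n,U_{n+1})$ in $I_j$ are independent with density $r_{\kappa_j,T_j/k_j}$.
\end{itemize}
Once $I_1,\dots,I_{j-1}$ are fixed, the law of $T_j$, and hence that of the variables in the $j$th block, does not depend on where $I_j$ is placed. These variables are integrable, by induction and lemma \ref{l:hex} i). Since $\norm{e_n}_X\to0$, we can place $I_j$ so far out that
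\[
\sum_{n\in I_j}\norm{e_n}_X\,\E|U_n|\le2^{-j}.
\]
Then $U=\sum_nU_ne_n$ converges almost surely and in mean, with $x_n(U)=U_n$ and $\ell_j(U)=T_j$. Let $\tilde\mu$ be its law.

\emph{Step 2: an equivalent log-concave measure.}
For $x\in X$ put
\[
Z_j(x)=\Big(\frac{q_{\kappa_j}(\ell_j(x)/k_j)}{q_{\kappa_j}(0)}\Big)^{k_j}\in(0,1].
\]
By lemma \ref{l:hex} i),
\[
1-Z_j(x)\le C\ell_j(x)^2/k_j\le C2^{-j}\norm x_X^2 .
\]
So $Z=\prod_jZ_j$ is positive everywhere. Let $\mu$ be the probability measure proportional to $Z\tilde\mu$. Then $\mu\sim\tilde\mu$.

The measure $\mu$ is the limit in variation of the normalized measures $Z_1\cdots Z_m\,\tilde\mu$. In the latter, the factors $Z_j$ cancel the denominators of the conditional densities. The joint density of the coordinates $y_n=x_n(x)$, $n\le\max I_m$, is therefore proportional to
\[
\prod_{n\notin I_1\cup\dots\cup I_m}e^{-y_n^2/2}\ \prod_{j\le m}\ \prod_{\text{pairs }(n,n+1)\text{ of }I_j}
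P_{\kappa_j}\Big(\frac1{k_j}\sum_i\ell_j(e_i)y_i,\ \frac{(y_n,y_{n+1})}{L_j}\Big).
\]
This function is even and log-concave. Hence all finite-dimensional marginals of $\mu$ in the coordinates $x_n$ are symmetric and log-concave. By \eqref{eq:cyl}, so is $\mu$.

The support of $\mu$ is closed, convex and symmetric. If it were not $X$, some non-zero $\ell\in X^*$ would be bounded on it, and $\ell(U)$ would be bounded. Choose $m$ such that $\ell(e_i)\ne0$ for some $i\le n=\max I_m$. All the conditional laws in step 1 have mean zero, so
\[
\E[\ell(U)\,|\,U_1,\dots,U_n]=\sum_{i\le n}\ell(e_i)U_i .
\]
The right-hand side is unbounded, because $(U_1,\dots,U_n)$ has a positive density. This contradiction shows that the support is $X$.

\emph{Step 3: the shifts.}
Fix $h\in X$. It is enough to compare $\tilde\mu_h$ with $\tilde\mu$. We reveal the coordinates of $x\in X$ in order, one Gaussian coordinate or one pair at a time. All conditional densities are positive, so the criterion stated above applies.

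A Gaussian coordinate contributes at most $Cx_n(h)^2$ to the Hellinger series. For a pair $(n,n+1)$ of $I_j$, divided by $L_j$, the two conditional densities are $r_{\kappa_j,t}$ and $r_{\kappa_j,t-\delta}(\cdot-\zeta)$, where
\[
t=\frac{\ell_j(x)}{k_j},\qquad\delta=\frac{\ell_j(h)}{k_j},\qquad\zeta=\frac{(x_n(h),x_{n+1}(h))}{L_j}.
\]
Since $|t|\le\norm x_X/j$ and $|\delta|\le\norm h_X/j$, lemma \ref{l:hex} ii) applies for every $x$ and all sufficiently large $j$. By homogeneity,
\[
k_j\,\eta_{\kappa_j}(\delta)=\eta_{w_j}(\ell_j(h)).
\]
For large $j$, the block $I_j$ thus contributes at least $c\,\eta_{w_j}(\ell_j(h))$. If $h\notin E$, the series diverges for every $x$, and $\tilde\mu_h\perp\tilde\mu$.

If $h\in E$, then $\sum_nx_n(h)^2=\norm h_H^2<\infty$ and $|\zeta|\le\norm h_H/L_j$. For large $j$, the block $I_j$ contributes at most
\[
C\big(\eta_{w_j}(\ell_j(h))+2^{-j}\norm h_H\big).
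\]
The series converges for every $x$. Applying the criterion in both directions gives $\tilde\mu_h\sim\tilde\mu$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:classification}]
Theorem \ref{t:realization} and proposition \ref{p:basic} show that iii) implies ii), and ii) clearly implies i). Assume i). Then $E$ is a Huber space by theorem \ref{t:structure}, and it remains to find the Gaussian measure.

We may take $X=\ell^p$. Let $U=(U_n)$ have law $\mu$. By Borell's lemma \cite{Borell}, $\norm U_X$ has moments of all orders, and $(\E U_n^2)^{1/2}\le C\,\E|U_n|$ with an absolute constant. Hence
\[
\sum_n(\operatorname{Var}U_n)^{p/2}\le C^p\,\E\norm U_X^p<\infty .
\]
The centred Gaussian sequence with the covariance of $(U_n)$ therefore lies in $\ell^p$ almost surely. By truncation and dominated convergence, each $\ell\in X^*$ has the same variance $\sigma(\ell)^2$ under its law $\gamma$ as under $\mu$.

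The set $K=\{x:|\ell(x)-\E\ell(U)|\le3\sigma(\ell)\}$ has $\mu(K)\ge\frac89$. By \eqref{eq:KK}, $|\ell(h)|\le6\sigma(\ell)$ for all $h\in\B$ and $\ell\in X^*$. This says that $\B$, and hence $C(\mu)\supset E$, lies in the Cameron--Martin space of $\gamma$.
\end{proof}

\subsection{Proofs of results in section \ref{s:spaces}}

We use three classical facts \cite[chapter 6]{AlbiacKalton}. Every $L^1$-space has cotype $2$. The space $L^1[0,1]$ does not embed isomorphically in a separable dual space. For $1\le q\le p\le2$, the space $\ell^p$ embeds isometrically in $L^q$.

\begin{proof}[Proof of theorem \ref{t:spaces}]
\emph{The spaces which occur.}
Let $q\le p\le2$. By the third fact and approximation by simple functions, $\norm{h_{j\cdot}}_{\ell^p}^q$ is within a factor $2$ of a finite sum of $q$th powers of absolute values of linear forms in $h_{j\cdot}$. Hence
\[
B^s_{pq}=\Big\{h\in X:\sum_i|\ell_i(h)|^q<\infty\Big\}
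\]
for some $\ell_i\in X^*$. For $q=1$ this is a Huber space with all $w_i=0$, and for $q=2$ it is one with all $w_i=1$. For $1<q<2$, splitting the sum below at $2^m=|a|$ shows that $|a|^q$ is comparable, uniformly in $a$, to
\[
\sum_{m\in\mathbb Z}2^{m(q-1)}\eta_{2^m}(a)=\sum_{m\in\mathbb Z}\eta_{2^{mq}}\big(2^{m(q-1)}a\big).
\]
So $B^s_{pq}$ is a Huber space in this case too.

Moreover $B^s_{pq}\subset B_{2}^{s-d/2}$. The latter is the Cameron--Martin space of the Gaussian series $\sum_{j,k}2^{-j(s-d/2)}g_{jk}\psi_{jk}$, whose expected norm in $X$ is at most $C\sum_j2^{j(t-s+d)}<\infty$. Thus $B^s_{pq}$ occurs. This includes $W^{s,2}=B^s_{22}$.

\emph{The spaces which do not occur.}
Suppose that one of the spaces $E$ in the theorem equals $C(\mu)$, and let $S$ be given by theorem \ref{t:structure}. By the closed graph theorem, the usual norm of $E$ is equivalent to $\norm\cdot_S$ and to $N$. So $E$ is isomorphic to a separable dual space, and the map $h\mapsto d_h\mu$ embeds it in an $L^1$-space.

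Separability excludes $BV$. The space $B^s_{pq}$ contains $\ell^q$ and all the spaces $\ell^p_n$ isometrically, so cotype $2$ forces $p,q\le2$. The functions of one variable in $W^{s,p}$ contain an isomorphic copy of $L^p[0,1]$. This excludes $W^{s,p}$ for $p>2$, by cotype, and for $p=1$, by the second fact. Two cases remain.

First let $E=B^s_{pq}$ with $p,q\le2$. We show that $q\le p$. Let $z_{jk}$ be the wavelets normalized in $E$. They tend to zero in $X$ as $j\to\infty$. Fix $n$, and put $a=Kn^{-1/p}$. If $K$ is large, independently of $n$, then $S(a\sum_{k\le n}\pm z_{jk})>1$ for all choices of signs and all large $j$. Averaging over the signs and applying lemma \ref{l:eta} iv) repeatedly, we get
\[
4\sum_{k\le n}S(az_{jk})>1 .
\]
So for each large $j$ there is $k_j$ with $S(az_{jk_j})>1/(4n)$. By lemma \ref{l:huber} i) we can choose $8n$ distinct levels, one after another, such that the sum $h$ of the corresponding vectors $az_{jk_j}$ has $S(h)>1$. Then
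\[
1\le\norm h_S\le CKn^{-1/p}(8n)^{1/q}
\]
with $C$ independent of $n$. Letting $n\to\infty$ gives $q\le p$.

Finally let $E=W^{s,p}$ with $1<p<2$. By Khintchine's inequality, normalized Rademacher functions on disjoint intervals span a copy of $\ell^p(\ell^2)$ in $L^p[0,1]$. Hence $E$ contains vectors $z_{ik}$, weakly null in $k$ for each $i$, such that
\[
\Big\|\sum_{i,k}a_{ik}z_{ik}\Big\|_S\quad\text{is comparable to}\quad\Big(\sum_i\Big(\sum_ka_{ik}^2\Big)^{p/2}\Big)^{1/p}.
\]
Fix $n$, and put $a=cn^{-1/2}$. If $c$ is small, independently of $n$, then any sum of $n$ distinct vectors $az_{ik}$ with the same $i$ has $S\le1$. By lemma \ref{l:huber} i), $\limsup_kS(az_{ik})\le1/n$ for every $i$. By the same lemma there are $k_1,\dots,k_n$ such that $h=a\sum_{i\le n}z_{ik_i}$ has $S(h)\le2$, and so $\norm h_S\le2$. But $\norm h_S$ is comparable to $n^{1/p-1/2}$, which is unbounded in $n$. This contradiction completes the proof.
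\end{proof}

\end{document}
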